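# THE CONVEXITY CONSTRAINT ON A GRID: ALMOST LINEAR SIZE IN THE PLANE AND LOWER BOUNDS IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a uniform grid with $n$ nodes is recovered from its discrete Legendre–Fenchel transform, for suitable dual nodes, exactly when it is the restriction of a convex function. The usual ways of imposing this condition take about $n^2$ linear inequalities. We prove that in the plane it can be imposed exactly, subgradients included, by a linear system of size $n^{1+o(1)}$ with auxiliary unknowns. In each fixed dimension $d\ge3$ we obtain size $n^{2-1/(d-1)+o(1)}$ and prove that almost linear size is impossible. The best exponent is at least $7/6$ for $d=3$ and tends to $2$ as $d$ grows.

**Key words.** Legendre–Fenchel transform, convexity constraint, extended formulation, convex regression, convex order

**AMS subject classifications.** Primary, 26B25, 90C05; Secondary, 52B12, 65K10

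**1. Introduction.** The Legendre–Fenchel transform characterizes convexity: a proper lower semicontinuous function is convex if and only if two transforms give it back. This paper concerns the cost of the same characterization on a grid.

Let $I_N:=\{0,1,\dots,N-1\}$ and $n:=N^d$, with $d$ fixed. The discrete transform of $u:I_N^d\to\mathbb R$ is

$$u_N^*(p):=\max_{x\in I_N^d}\{x\cdot p-u(x)\},\qquad p\in\mathbb R^d. \tag{1.1}$$

On a dual grid of the same size it can be computed in $O(n\log n)$ operations [Br], [Co], and even in $O(n)$ [Lu]. Corrias [Co, §3] showed that a second transform over a fixed dual grid need not return a convex $u$. It does return $u$ when every node $x$ is a maximizer in (1.1) for some dual node $p(x)$,that is, when

$$u(y)\ge u(x)+p(x)\cdot(y-x)\qquad\forall\,x,y\in I_N^d. \tag{1.2}$$

We regard the dual nodes as unknowns. Let $\mathcal J_N$ be the cone of pairs $(u,p)$ satisfying (1.2), and let $\mathcal C_N$ be its projection on $u$. The latter consists of the restrictions to the grid of convex functions on $\mathbb R^d$.

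These cones appear whenever a convex function has to be found, for example in multidimensional screening [RC], [EM] and in convex regression [SS]. The $n(n-1)$ inequalities (1.2) are the main obstacle to working with them. Eliminating $p$, as in [CLM], does not help: Mirebeau [Mi] showed that in the plane $\mathcal C_N$ has of the order of $n^2$ facets. Convex piecewise affine functions on a regular mesh need few constraints, but do not approximate all convex functions [CM].

Existing methods therefore change the cone. They use relaxations [O], [MO], semidefinite discrete Hessians [AM], or higher order elements [W]. The closest result to ours is that of [Mi], where subcones adapted to a given function have quasi-linear size on average over the position of the grid.

We ask whether the cone itself has a small description. A *description* of a set is a system of linear equations and inequalities, possibly with auxiliary unknowns, whose solutions project exactly onto that set. Its *size* is the total number of unknowns, constraints and nonzero coefficients. We prove that, for $d\ge2$, both cones have descriptions of size

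$$n^{2-\frac1{d-1}+o(1)}, \tag{1.3}$$

which is $n^{1+o(1)}$ in the plane. We also prove that, for $d\ge3$, every description of either cone has at least

$$c_d\max\bigl\{n^{1+\frac1{2d}},\ n^{2-\frac6{\sqrt d}}\bigr\} \tag{1.4}$$

inequalities, where $c_d>0$. Thus a description of almost linear size exists if and only if $d\le2$. To our knowledge, no description of size $O(n^{2-\varepsilon})$ was known for any $d\ge2$, and no superlinear lower bound allowing auxiliary unknowns. The results are asymptotic. The constants are large, and we make no claim about practical grid sizes.

The construction groups the pairs $(x,y)$ in thin tubes. Among the tubes through a point, only those close to one hyperplane require a detailed verification. The others satisfy (1.2) with a margin, and this allows many tubes to share the same auxiliary unknowns. In the plane, only a bounded number of the tubes through a point are close to a given line.

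Several ingredients come from earlier work. Auxiliary unknowns are shared by means of symmetries in [BN], [G]. The idea of merging distant pieces and absorbing the cross terms in a large slack is due to Shitov [Sh] and was developed in [KSZ]. We decompose pairs by scale as in [CK]. The lower bound uses the rectangle method of Yannakakis [Y] and, for large $d$, an argument related to the isolation lemma of [MVV].

Estimate (1.3) is proved in §2 and estimate (1.4) in §3. Section 4 gives consequences for variational problems, convex envelopes and the convex order.

**2. A small description of the convexity constraint.** Set $\theta_1:=1$ and $\theta_d:=2-1/(d-1)$ for $d\ge2$.

THEOREM 2.1. *For every $d\ge1$ there is a constant $C$ such that, for all $N\ge3$, the cones $\mathcal J_N$ and $\mathcal C_N$ have descriptions of size at most*

$$n^{\theta_d}\exp\bigl(C\sqrt{\log n\,\log\log n}\bigr).$$

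The letter $C$ denotes constants which may change from line to line. They depend only on $d$ and, in estimates of size, on the parameter $L$ introduced below.

**2.1. A recursive form of the problem.** For a vector $\mathbf m$ of $d$ nonnegative integers, put

$$m:=|\mathbf m|=\sum_i m_i,\qquad \Lambda_{\mathbf m}:=\prod_i2^{-m_i}\mathbb Z,\qquad X_{\mathbf m}:=\Lambda_{\mathbf m}\cap[0,1]^d .$$

The grid $X=X_{\mathbf m}$ has between $2^m$ and $2^{m+d}$ nodes. A *tangent* to a convex function $u$ at $x$ is an affine function $\ell\le u$ with $\ell(x)=u(x)$.

A *configuration* $(v,\ell)$ on $X$ consists of a number $v_x$ and an affine function $\ell_x$ for every $x\in X$. It is *valid* if

$$\ell_x(y)\le v_y\qquad\forall\,x,y\in X. \tag{2.1}$$

It is *$L$-admissible* if there are $\mu\ge0$ and a convex $L\mu$-Lipschitz function $u:\mathbb R^d\to[0,\infty)$ such that $v=u|_X$ and each $\ell_x$ is either a tangent to $u$ at $x$ or the constant $-\mu$. In the second case we call $x$ *masked*. Masks will let us discard steep tangents during the recursion.

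An *$L$-test* for $X$ is a homogeneous system of linear equations and inequalities, in a configuration and auxiliary unknowns, with two properties:

- every configuration that extends to a solution is valid;
- every $L$-admissible configuration extends to a solution.

The inequalities (2.1) themselves form an $L$-test. An $L$-test is also an $L'$-test for $L'\le L$.

PROPOSITION 2.2. *For fixed $d\ge1$ and $L\ge1$, every grid $X_{\mathbf m}$ has an $L$-test of size at most $C\,2^{\theta_dm}\exp\bigl(C\sqrt{m\log(m+2)}\bigr)$.*

The proof is given in §2.4, after four lemmas.

**2.2. Tubes and pencils.** Fix $X=X_{\mathbf m}$, $\Lambda=\Lambda_{\mathbf m}$ and $K=2^k$. Let $\Sigma:=\{-K,\dots,K\}^{d-1}$.

An *orientation* is a choice of a coordinate axis and of a direction on it. We write the definitions for the positive first axis, with $\xi=(\xi_1,\xi')$. The other orientations are obtained by symmetries of the cube.

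A *pencil* is given by an orientation, a scale $r\in\{2^{-2},\dots,2^{-m-2}\}$ and a centre

$$c\in[0,1]^d\cap\bigl(r\mathbb Z\times(r/K)\mathbb Z^{d-1}\bigr).$$

Its coordinates are $t:=(\xi_1-c_1)/r$ and $\eta:=K(\xi'-c')/r$. For each $\sigma\in\Sigma$ it contains a *tube* $T_\sigma$, with *ends* $T_\sigma^-$ and $T_\sigma^+$:

$$T_\sigma:=\{|t|\le5,\ |\eta-t\sigma|_\infty\le3\},\qquad T_\sigma^\pm:=T_\sigma\cap\{\pm t\ge1\}.$$

The *tube coordinates* of $T=T_\sigma$ are $(t,h)$, where $h:=\eta-t\sigma$. We write $\|\cdot\|_T$ for the Euclidean norm in these coordinates. The map $(t,h)\mapsto\xi$ is $Cr$-Lipschitz and has Jacobian $r^dK^{1-d}$.

For a fixed orientation and scale there are at most $CK^{d-1}r^{-d}$ pencils. Moreover, at most $CK^{2d-2}$ of their tubes are centred in any given ball of radius $O(r)$.

LEMMA 2.3. *For any distinct $x,y\in X$ there is a tube $T$ with $x\in T^-$ and $y\in T^+$.*

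*Proof.* Choose the orientation so that $y_1-x_1=|y-x|_\infty$. This number lies in $[2^{-m},1]$, so one of the scales satisfies $4r\le y_1-x_1<8r$. Let $c_1$ be a multiple of $r$ nearest to $(x_1+y_1)/2$. Then $-t(x)$ and $t(y)$ belong to $[1,5]$.

Obtain $c'$ by rounding the point where the segment $[x,y]$ meets $\{\xi_1=c_1\}$. The segment then lies on a line $\eta=\eta_0+t\sigma_0$ with $|\eta_0|_\infty\le1/2$ and $|\sigma_0|_\infty\le K$. Rounding $\sigma_0$ to $\sigma\in\Sigma$ gives $|\eta-t\sigma|_\infty\le1/2+5/2$ on the segment. □

From now on we retain only the tubes both of whose ends meet $X$. The nodes in such a tube can be placed in a grid of the same kind as $X$.

LEMMA 2.4. *Let $H$ be the affine hull of $T\cap X$ and let $e:=\dim H$. There are a grid $X_{\mathbf m'}\subset[0,1]^e$ and an affine bijection $\Psi_T:\mathbb R^e\to H$ such that*

$$\Psi_T(\Lambda_{\mathbf m'})=\Lambda\cap H,\qquad T\cap H\subset\Psi_T([0,1]^e),\qquad\|\Psi_T\xi-\Psi_T\zeta\|_T\le C|\xi-\zeta|. \tag{2.2}$$

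*If $e=d$, then*

$$2^{|\mathbf m'|}\le Cr^dK^{1-d}\,2^m. \tag{2.3}$$

*Proof.* Fix $x_0\in T\cap X$ and use the norm $\|\cdot\|_T$, for which $T$ has diameter at most $10\sqrt d$. The lattice $\Gamma:=(\Lambda\cap H)-x_0$ has rank $e$ and contains $e$ independent vectors of at most this length. By [LLL, (1.6) and (1.12)], a reduced basis $b_1,\dots,b_e$ of $\Gamma$ satisfies

$$\|b_i\|_T\le 2^{(e-1)/2}\,10\sqrt d,\qquad\prod_i\|b_i\|_T\le2^{e(e-1)/4}\det\Gamma .$$

Cramer's rule and Hadamard's inequality give a constant $C'$ such that $|\kappa_i|\le C'/\|b_i\|_T$ whenever $x_0+\sum\kappa_ib_i\in T$, with real $\kappa_i$. We may assume $C'\ge\|b_i\|_T$. Choose $m_i'\ge1$ with $C'\le2^{m_i'-1}\|b_i\|_T<2C'$, and set

$$\Psi_T\xi:=x_0+\sum_i2^{m_i'}\bigl(\xi_i-\tfrac12\bigr)b_i .$$

This gives (2.2). If $e=d$, the volume of $\Psi_T([0,1]^d)$ is $2^{|\mathbf m'|-m}$ in the original coordinates and at most $C$ in the tube coordinates. This gives (2.3). □

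We call $T$ *full* if $e=d$ and *degenerate* otherwise. The vector $\mathbf m'$ is its *type*.

For $d\ge2$ and an integer $W\ge1$, a *$W$-slab* is a set of the form

$$E=\{\sigma\in\Sigma:\ |q_0+q\cdot\sigma|\le W|q|_1\},\qquad q_0\in\mathbb R,\quad q\in\mathbb R^{d-1}\setminus\{0\}.$$

LEMMA 2.5. *Let $d\ge2$ and $k\ge1$. There is an integer $s\le Ck$, independent of $W$, with the following property. For every $W$ there are $Q\le CWK^{d-2}$ and maps $\chi_1,\dots,\chi_s:\Sigma\to\{1,\dots,Q\}$ such that, for each $W$-slab $E$ and each $\sigma\in E$, some index $i$ satisfies*

$$\chi_i(\sigma)\ne\chi_i(\sigma')\qquad\forall\,\sigma'\in E\setminus\{\sigma\}. \tag{2.4}$$

*Proof.* Counting along a coordinate for which $|q_j|$ is largest, we find

$$|E|\le(2(d-1)W+1)(2K+1)^{d-2}.$$

Let $Q$ be twice this bound. Half-spaces cut out at most $(|\Sigma|+1)^d$ subsets of $\Sigma$, so there are fewer than $(|\Sigma|+1)^{2d+1}$ pairs $(E,\sigma)$. For a given pair, a uniformly random map violates (2.4) with probability at most $1/2$. Hence $s:=\lceil(2d+1)\log_2(|\Sigma|+1)\rceil$ independent random maps succeed with positive probability. □

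**2.3. Convex functions on a pencil.** The next lemma is the main step. It says that all tubes outside one slab have a large margin, measured by a number $G$ which also bounds the tangents needed inside the slab.

LEMMA 2.6. *Fix a pencil with centre $c$ and an integer $W\ge100$. Let $u\ge0$ be convex on $\mathbb R^d$, with $u(c)=0$. Let $Z$ be a finite set, and let $\ell_x$ be a tangent to $u$ at each $x\in Z$. Then there are $G\ge0$ and a set $E\subset\Sigma$, either empty or a $W$-slab, with the following properties.*

(i) *$G\le\max_{x\in Z}|\nabla_\eta\ell_x|_1$, an empty maximum being $0$.*

(ii) *For each $\sigma\notin E$ there is a number $\alpha_\sigma$ such that, on $T_\sigma^+$,*

$$u\ge\alpha_\sigma+\frac{WG}{40},\qquad \ell_x\le\alpha_\sigma-\frac{WG}{40}\quad\forall\,x\in Z\cap T_\sigma^-.$$

(iii) *For each $\sigma\in E$ there is a subset $Z_\sigma\subset Z\cap T_\sigma^-$ such that $\ell_x$ is $7G$-Lipschitz in the coordinates of $T_\sigma$ for $x\in Z_\sigma$, while $\ell_x\le-3G$ on $T_\sigma^+$ for the other $x\in Z\cap T_\sigma^-$.*

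*Proof.* Consider a pair $(x,\sigma)$ with $x\in Z\cap T_\sigma^-$. Write

$$\ell_x=-b+q_0t+q\cdot\eta=-b+gt+q\cdot h,\qquad g:=q_0+q\cdot\sigma,\quad\pi:=|q|_1 .$$

Since $\ell_x(c)\le u(c)=0$, we have $b\ge0$. Evaluation at $x$, where $-5\le t\le-1$, gives

$$0\le u(x)+b\le g\,t(x)+3\pi\le5|g|+3\pi .$$

In particular $g\le3\pi$. Call the pair *flat* if $|g|\le6\pi$, and *steep* otherwise. A flat pair satisfies

$$u(x)\le33\pi,\qquad b\le33\pi,\qquad\ell_x\le33\pi\ \text{ on }T_\sigma^+. \tag{2.5}$$

A steep pair has $g<-6\pi$, and therefore

$$u(x)\le6|g|,\qquad\ell_x\le g+3\pi\le-|g|/2\ \text{ on }T_\sigma^+. \tag{2.6}$$

Let $G$ be the largest value of $\pi$ among the flat pairs of the pencil, or $0$ if there are none. Then (i) holds. If $G=0$, take $E=\emptyset$ and $\alpha_\sigma=0$.

Suppose that $G>0$. Let $\ell^\circ=-b^\circ+q_0^\circ t+q^\circ\cdot\eta$ belong to a flat pair attaining $G$, and put

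$$E:=\{\sigma\in\Sigma:\ |q_0^\circ+q^\circ\cdot\sigma|\le WG\}.$$

Let $\sigma\notin E$. Since $b^\circ\le33G$, on one of the two ends of $T_\sigma$ we have

$$u\ge\ell^\circ\ge(W-36)G .$$

If this end is $T_\sigma^+$, we use (2.5) and (2.6): all tangents from $T_\sigma^-$ are at most $33G$ there. The gap between the two bounds is $(W-69)G\ge WG/20$.

If this end is $T_\sigma^-$, then $u(x)>33G$ for every $x\in Z\cap T_\sigma^-$. By (2.5) all these pairs are steep. Then (2.6) gives, on $T_\sigma^+$,

$$\ell_x\le-\frac{u(x)}{12}\le-\frac{(W-36)G}{12}\le-\frac{WG}{20},$$

while $u\ge0$. This proves (ii).

For (iii), let $Z_\sigma$ consist of the $x\in Z\cap T_\sigma^-$ with $|g|\le6G$. Whether flat or steep, such a pair has $\pi\le G$, which gives the Lipschitz bound. The remaining pairs are steep with $|g|>6G$, and (2.6) applies. □

**2.4. Construction of the tests.**

*Proof of Proposition 2.2.* We use induction on $d$, for all $L$ at once. We may assume that $L$ exceeds any given constant depending on $d$.

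For $d\ge2$, let $k\ge k_0(d,L)$, and apply Lemma 2.5 with $W:=100+\lceil40C_1s\rceil$. The constants $k_0$ and $C_1=C_1(d)$ are determined in Step 3.

For $d=1$, take $K=1$, $s=0$ and $W=100$. In this case all tubes are full, no registers are created below, and Lemma 2.6 gives $G=0$ and $E=\emptyset$.

*Step 1: the system.* We impose $\ell_x(x)\le v_x$ for all $x\in X$, together with the following constraints.

For every degenerate tube $T$, introduce a configuration $(v',\ell')$ on its grid $X_{\mathbf m'}$. Subject it to a $C_0L$-test, where $C_0=C_0(d)\ge1$ bounds the Lipschitz constant of $\Psi_T$ in the original coordinates. Require

$$v'_\xi=v_x,\qquad\ell'_\xi=\ell_x\circ\Psi_T\qquad\text{whenever }x=\Psi_T\xi\in T\cap X. \tag{2.7}$$

The full tubes of a pencil share their auxiliary unknowns. For every $i\le s$, every $j\le Q$ and every type $\mathbf m'$ of a full tube of the pencil, introduce a configuration on $X_{\mathbf m'}$ and subject it to an $L$-test. We call it the *register* $(i,j,\mathbf m')$ of the pencil.

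A full tube $T=T_\sigma$ of type $\mathbf m'$ *reads* the $s$ registers $(i,\chi_i(\sigma),\mathbf m')$. Denote them by $(v^i,\ell^i)$, put $\Phi:=\Psi_T^{-1}$, and form the residuals

$$\tilde v_y:=v_y-\sum_{i=1}^sv^i_{\Phi y},\qquad\tilde\ell_x:=\ell_x-\sum_{i=1}^s\ell^i_{\Phi x}\circ\Phi,\qquad x,y\in T\cap X .$$

Divide $T^+$ into at most $C(d,L)$ closed parallelepipeds of diameter at most $1/(2L)$ in the original coordinates. For each of them, say $P$, introduce an affine function $\lambda_P$ and require

$$\begin{aligned}&\tilde\ell_x\le\lambda_P\ \text{ at the vertices of }P&&\forall\,x\in T^-\cap X,\\&\lambda_P(y)\le\tilde v_y&&\forall\,y\in P\cap X.\end{aligned} \tag{2.8}$$

All these constraints are linear and homogeneous.

*Step 2: every solution is valid.* Given $x\ne y$, take the tube of Lemma 2.3. If it is degenerate, $\ell_x(y)\le v_y$ follows from (2.7) and the validity of $(v',\ell')$. If it is full, (2.8) gives $\tilde\ell_x(y)\le\tilde v_y$. Adding the inequalities $\ell^i_{\Phi x}(\Phi y)\le v^i_{\Phi y}$, which hold in the registers, we again obtain $\ell_x(y)\le v_y$.

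*Step 3: every admissible configuration extends to a solution.* Let $(v,\ell)$ be $L$-admissible, with associated $u$ and $\mu$. Clearly $\ell_x(x)\le v_x$. For a degenerate tube, use the function $u\circ\Psi_T$ and the same $\mu$, and mask the nodes not prescribed by (2.7). The result is $C_0L$-admissible.

Now fix a pencil. Let $a$ be a tangent to $u$ at its centre, and let $Z$ be the set of unmasked nodes. Apply Lemma 2.6 to $u-a$ and the tangents $\ell_x-a$, $x\in Z$. Their gradients have length at most $2L\mu$ in the original coordinates. Since $r\le1/4$, part (i) gives

$$G\le\sqrt d\,L\mu/K. \tag{2.9}$$

For each full tube $T=T_\sigma$ with $\sigma\in E$, put

$$z_\sigma:=\max\bigl(\{0\}\cup\{\ell_x-a:\ x\in Z_\sigma\}\bigr).$$

Then $0\le z_\sigma\le u-a$. The function $z_\sigma$ is $7G$-Lipschitz in the tube coordinates, and $\ell_x-a$ is tangent to it at each $x\in Z_\sigma$.

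Choose $i$ as in (2.4) and fill the register $(i,\chi_i(\sigma),\mathbf m')$, where $\mathbf m'$ is the type of $T$, with

$$v^i_\xi:=z_\sigma(\Psi_T\xi),\qquad\ell^i_\xi:=\begin{cases}(\ell_x-a)\circ\Psi_T&\text{if }x=\Psi_T\xi\in Z_\sigma,\\-G&\text{otherwise.}\end{cases}$$

By (2.2) this configuration is $L$-admissible, with $G$ in place of $\mu$, once $L$ exceeds a constant depending on $d$. Set all other registers to zero, which is also admissible. By (2.4), a register filled by $\sigma$ is read by no other member of $E$. In particular, no register is filled twice.

Recall that $z_\sigma(c)=0$. By (2.2), all numbers in the registers, and all their affine functions on $[0,1]^d$, are bounded in absolute value by $C_1G$, with $C_1=C_1(d)$. Every full tube satisfies $\Phi(T)\subset[0,1]^d$. Hence

$$|\tilde v_y-v_y|\le C_1sG,\qquad|\tilde\ell_x-\ell_x|\le C_1sG\ \text{ on }T. \tag{2.10}$$

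We claim that for each full tube $T=T_\sigma$ there is a function $\lambda=a+\text{constant}$ such that

$$\tilde\ell_x\le\lambda\ \text{ on }T^+\quad\forall\,x\in Z\cap T^-,\qquad\lambda(y)\le\tilde v_y\quad\forall\,y\in X\cap T^+. \tag{2.11}$$

If $\sigma\notin E$, take $\lambda:=a+\alpha_\sigma$. The claim follows from Lemma 2.6(ii) and (2.10), because $C_1s\le W/40$.

If $\sigma\in E$, take $\lambda:=a$. The only filled register read by $T$ is its own. Thus $\tilde v_y=u(y)-z_\sigma(y)\ge a(y)$, and $\tilde\ell_x=a$ for $x\in Z_\sigma$. For the other $x\in Z\cap T^-$, Lemma 2.6(iii) gives $\tilde\ell_x=\ell_x+G\le a$ on $T^+$. This proves (2.11).

It remains to include the masked nodes. Since $s\le Ck$, we can choose $k_0$ so that (2.9) implies $C_1sG\le\mu/4$. From (2.10) and $u\ge0$ we get

$$\tilde v_y\ge-\mu/4,\qquad\tilde\ell_x\le-3\mu/4\ \text{ on $T$ for masked }x .$$

The oscillation of $\lambda$ on a parallelepiped $P$ is at most $\mu/2$. If $\lambda\ge-3\mu/4$ throughout $P$, take $\lambda_P:=\lambda$. Otherwise $\lambda\le-\mu/4$ throughout $P$, and we take $\lambda_P:=-\mu/4$. In both cases (2.8) holds.

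*Step 4: the size.* Let $F_{d,L}(m)$ be the least number such that every $d$-dimensional grid with $|\mathbf m|\le m$ has an $L$-test of size at most $F_{d,L}(m)\,2^{\theta_d|\mathbf m|}$. Put $F_{d,L}(m):=0$ for $m<0$. We count the contribution of one orientation and one scale $r$.

Each node lies in at most $CK^{2d-2}$ tubes. Hence (2.7) and (2.8) have total size at most $C(s+1)K^{2d-2}2^m$. For $d=1$, summing over the scales gives size $C(m+1)2^m$, as required. Assume now that $d\ge2$.

For a degenerate tube, $2^{|\mathbf m'|}$ is at most the number of points of $\Lambda$ within distance $Cr$ of its centre. These points lie in $[-C,C]^d$, which contains at most $C2^m$ points of $\Lambda$. Therefore $2^{|\mathbf m'|}\le C2^m$, and the sum of $2^{|\mathbf m'|}$ over the degenerate tubes is at most $CK^{2d-2}2^m$. Since $1\le\theta_e\le\theta_d$ for $e<d$, their tests have total size at most

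$$CK^{2d-2}A(m)\,2^{\theta_dm},\qquad A(m):=1+\max_{1\le e<d}F_{e,C_0L}(m+C).$$

The number of registers is at most

$$CK^{d-1}r^{-d}\cdot sQ\,(m+1)^d\le Ck^2(m+1)^dK^{2d-3}r^{-d}.$$

By (2.3), there is $C_2=C_2(d)$ such that each register has a test of size at most

$$F_{d,L}(m-k+C_2)\,\bigl(Cr^dK^{1-d}2^m\bigr)^{\theta_d}.$$

In the product of these two bounds the powers of $K$ cancel, because $(d-1)\theta_d=2d-3$. The power of $r$ is nonnegative. Summing over orientations and scales, we obtain

$$F_{d,L}(m)\le Ck^2(m+1)^{d+1}F_{d,L}(m-k+C_2)+Ck(m+1)\,2^{(2d-2)k}A(m). \tag{2.12}$$

For large $m$, fix $k:=\lceil\sqrt{m\log m}\,\rceil$, so that $k\ge\max\{k_0,2C_2\}$. After at most $2m/k+1$ applications of (2.12) the argument is negative. Consequently

$$F_{d,L}(m)\le m^{C(m/k+1)}\,2^{Ck}A(m).$$

The induction hypothesis bounds $A(m)$ by $\exp(C\sqrt{m\log m})$, and the proposition follows. □

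*Proof of Theorem 2.1.* After rescaling, $I_N^d$ is a subset of a grid $X=X_{\mathbf m}$ with $2^m\le2^dn$. Take unknowns $u(x),p(x)$ for $x\in X$ and put $\ell_x(\xi):=u(x)+p(x)\cdot(\xi-x)$. Apply a $1$-test to the configuration

$$\bigl(u(x)-\ell_0(x),\ \ell_x-\ell_0\bigr)_{x\in X}.$$

Every solution satisfies (1.2).

Conversely, let $(u,p)\in\mathcal J_N$. The maximum of its $n$ affine functions $\ell_x$ is convex and Lipschitz, and each $\ell_x$ is tangent to it at $x$. Use this maximum to extend $(u,p)$ to $X$. The configuration above is then $1$-admissible for $\mu$ large, with no masked nodes.

We have thus described $\mathcal J_N$, and also $\mathcal C_N$ if $p$ is regarded as auxiliary. Proposition 2.2 gives the size. □

*Remark* 2.7. In the plane the construction is explicit. A $W$-slab is an interval of at most $2W+1$ integers, so one can take $s=1$ and let $\chi_1(\sigma)$ be the residue of $\sigma$ modulo $2W+1$. The maps $\Psi_T$ come from the reduction of planar lattices.

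**3. Lower bounds in dimension three and higher.** Since $\mathcal C_N$ is a projection of $\mathcal J_N$, it is enough to consider $\mathcal C_N$.

THEOREM 3.1. *For every $d\ge3$ there is $c_d>0$ such that, for $N\ge8$, every description of $\mathcal C_N$ contains at least*

(i) *$c_d\,n^{1+1/(2d)}$ inequalities, and at least*

(ii) *$c_d\,n^{2-6/\sqrt d}$ inequalities.*

*The numbers of equations and of auxiliary unknowns are unrestricted.*

We first reduce the theorem to an estimate on the near-minimizers of a linear function over a set of lattice points.

**3.1. Midpoint inequalities and ridge functions.** A *positive rectangle* is a product $\mathcal A\times\mathcal B$ of a set of linear forms and a set of vectors such that $\phi(u)>0$ for all $(\phi,u)\in\mathcal A\times\mathcal B$. The following fact is from [Y].

LEMMA 3.2. *Suppose that a cone $\mathcal C$ containing $0$ has a description with $R$ inequalities. Then $R$ positive rectangles cover all pairs $(\phi,u)$ such that $\phi\ge0$ on $\mathcal C$, $u\in\mathcal C$ and $\phi(u)>0$.*

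*Proof.* Extend each $u\in\mathcal C$ to a solution, and let $s_i(u)\ge0$ be the slack of the $i$th inequality. The minimum of $\phi$ over the solutions is $0$. By linear programming duality, $\phi(u)=\sum_iy_i(\phi)s_i(u)$ with $y_i(\phi)\ge0$. Take the rectangles $\{y_i>0\}\times\{s_i>0\}$. □

Fix $2\le D\le d-1$, and put $M:=\lfloor N/2\rfloor$ and $P:=\{0,\dots,M-1\}^D$. Write a point of $\mathbb R^d$ as $(x,t,z)\in\mathbb R^D\times\mathbb R\times\mathbb R^{d-D-1}$.

For $0\le l<\lfloor N/3\rfloor$ and $\zeta\in I_N^{d-D-1}$, the *block* $\beta=(l,\zeta)$ consists of the nodes with $3l\le t\le3l+2$ and $z=\zeta$. There are $B:=\lfloor N/3\rfloor N^{d-D-1}$ blocks. For $a,b\in P$, the form

$$\phi_{\beta,a,b}(u):=u(2a,3l,\zeta)+u(2b,3l+2,\zeta)-2u(a+b,3l+1,\zeta) \tag{3.1}$$

is nonnegative on $\mathcal C_N$.

Fix $w>0$. Call $\omega\in[0,1]^D$ *generic* if the numbers $\omega\cdot a$, $a\in P$, are distinct. For such $\omega$ choose $\varepsilon>0$ smaller than every gap between these numbers. Given $\beta,a,b$, let $\lambda$ be the affine function of $(x,t)$ such that

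$$\lambda(2x,3l)=\omega\cdot(x-a)-\varepsilon,\qquad\lambda(2x,3l+2)=\omega\cdot(x-b)+w .$$

Define the convex function

$$u_{\beta,a,b,\omega}:=\max\Bigl\{|\lambda|,\ A\bigl(\operatorname{dist}(t,[3l,3l+2])+|z-\zeta|_1\bigr)\Bigr\},$$

where $A$ exceeds $|\lambda|$ on the grid. It equals $|\lambda|$ on the block $\beta$ and is affine on each other block. Hence $\phi_{\beta',a',b'}(u_{\beta,a,b,\omega})>0$ if and only if

$$\beta'=\beta\quad\text{and}\quad\bigl(\omega\cdot(a'-a)-\varepsilon\bigr)\bigl(\omega\cdot(b'-b)+w\bigr)<0. \tag{3.2}$$

In particular, the value is positive for each of the $BM^{2D}$ pairs $(\phi_{\beta,a,b},u_{\beta,a,b,\omega})$. We call them the *critical pairs* of direction $\omega$.

For $S\subset P$, let $\nu(S,\omega)$ be the number of points in the *cap*

$$\Bigl\{b\in S:\ \omega\cdot b<\min_{b'\in S}\omega\cdot b'+w\Bigr\}.$$

LEMMA 3.3. *For each positive rectangle there are sets $S_a\subset P$, $a\in P$, with the following property. For every generic $\omega$ and every $\kappa\ge1$, the rectangle contains at most*

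$$\kappa\,(1+DM/w)+\sum_{a\in P}\bigl(\nu(S_a,\omega)-\kappa\bigr)_+$$

*critical pairs of direction $\omega$.*

*Proof.* By (3.2), all critical pairs in the rectangle $\mathcal A\times\mathcal B$ have the same block $\beta$. Put $S_a:=\{b:\phi_{\beta,a,b}\in\mathcal A\}$.

Fix $\omega$, and suppose that $(a,b)$ gives a critical pair in the rectangle. Condition (3.2) with $a'=a$ yields $\omega\cdot b<\omega\cdot b'+w$ for all $b'\in S_a$. Thus each $a$ occurs in at most $\nu(S_a,\omega)$ such pairs.

If $(a',b')$ gives another one and $\omega\cdot a'>\omega\cdot a$, then (3.2) yields $\omega\cdot b'<\omega\cdot b-w$. Since $\omega\cdot b\in[0,DM]$, at most $1+DM/w$ different points $a$ occur. The bound follows. □

Combine the two lemmas and integrate against a measure $\gamma$ of mass $|\gamma|\le1$ carried by generic directions. The number $R$ of inequalities in any description satisfies

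$$BM^{2D}|\gamma|\le R\Bigl[\kappa\,(1+DM/w)+M^D\max_{S\subset P}\int\bigl(\nu(S,\omega)-\kappa\bigr)_+\,d\gamma(\omega)\Bigr]. \tag{3.3}$$

**3.2. Lattice points in caps.**

*Proof of Theorem 3.1(i).* Take $D=2$, $\kappa=1$, $w:=M^{-1/2}$ and $q_0:=1/(4w)$. Let $\Omega$ be the set of irrational $\tau\in[0,1]$ such that

$$\operatorname{dist}(q\tau,\mathbb Z)\ge w\qquad\text{for all integers }1\le q\le q_0 .$$

Each $q$ excludes a set of measure $2w$, so $|\Omega|\ge1/2$. Let $\gamma$ be the image of Lebesgue measure on $\Omega$ under $\tau\mapsto\omega=(\tau,1)$.

Fix a nonempty $S\subset P$. Let $\Delta(\tau)$ be the difference between the largest and the smallest first coordinate in the cap. For $\tau\in\Omega$, the first coordinates of two distinct points of the cap differ by more than $q_0$. Therefore

$$\nu(S,\omega)-1\le\frac{\Delta(\tau)}{q_0}\,\mathbf 1_{\{\Delta(\tau)>q_0\}}. \tag{3.4}$$

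To estimate $\Delta$, consider the one-dimensional transform

$$h(\tau):=\min_{b\in S}(\tau b_1+b_2),\qquad\tau\in\mathbb R .$$

It is concave and piecewise affine, with slopes in $[0,M]$. For every $\delta>0$ its second difference has constant sign and satisfies

$$\int_{\mathbb R}\bigl(2h(\tau)-h(\tau+\delta)-h(\tau-\delta)\bigr)\,d\tau\le\delta^2M .$$

Suppose that $\Delta(\tau)\ge\rho$. Bound $h(\tau+\delta)$ using the leftmost point of the cap, and $h(\tau-\delta)$ using the rightmost one. This shows that the integrand is at least $\delta\rho-2w$. With $\delta:=4w/\rho$ we obtain

$$|\{\tau:\ \Delta(\tau)\ge\rho\}|\le8wM/\rho^2 .$$

It follows that $\int\Delta\,\mathbf 1_{\{\Delta>q_0\}}\,d\tau\le16wM/q_0$. By (3.4),

$$\int(\nu(S,\omega)-1)\,d\gamma\le256\,w^3M .$$

The bracket in (3.3) is thus at most $1+258M^{3/2}$. Hence $R\ge cBM^{5/2}\ge c_dN^{d+1/2}$. □

*Proof of Theorem 3.1(ii).* Take $D=d-1$, let $\gamma$ be Lebesgue measure on $[0,1]^D$, and put

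$$j:=\lceil\sqrt D\,\rceil,\qquad\kappa:=M^{j-1},\qquad w:=M^{-j-1-2D/j}.$$

Fix $S\subset P$. A subset of $P$ of affine dimension less than $j$ has at most $\kappa$ points. Thus, if $\nu(S,\omega)>\kappa$, there are a set $J$ of $j$ coordinates and $j+1$ points of the cap whose projections $e_0,\dots,e_j$ on these coordinates are affinely independent. There are at most $2^DM^{j(j+1)}$ choices of $J,e_0,\dots,e_j$.

Fix one choice, and fix the coordinates of $\omega$ outside $J$. Define

$$f(e):=\min\{\omega_{J^c}\cdot b_{J^c}:\ b\in S,\ b_J=e\}.$$

If all the $e_i$ are projections of points of the cap, then

$$|\omega_J\cdot(e_i-e_0)+f(e_i)-f(e_0)|<w,\qquad i=1,\dots,j .$$

The vectors $e_i-e_0$ have a nonzero integer determinant. These conditions therefore confine $\omega_J$ to a set of volume at most $(2w)^j$. By Fubini's theorem,

$$\gamma\{\omega:\ \nu(S,\omega)>\kappa\}\le2^DM^{j(j+1)}(2w)^j\le4^DM^{-2D}.$$

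Since $\nu\le M^D$, the bracket in (3.3) is at most $CM^{2j+1+2D/j}\le CM^{4\sqrt D+3}$. Hence

$$R\ge c_dN^{2d-4-4\sqrt{d-1}}\ge c_dN^{2d-6\sqrt d}.\qquad\square$$

*Remark* 3.4. The theorem also holds for second-order cone descriptions; compare [F]. More precisely, let each of the $R$ constraints require a symmetric $2\times2$ matrix, affine in the unknowns, to be positive semidefinite.

Restrict the unknowns to the affine hull of the solutions, and each matrix to its range at a relative interior solution. The system becomes strictly feasible, and duality gives $\phi(u)=\sum_i\operatorname{tr}(Y_i(\phi)U_i(u))$ with positive semidefinite factors.

Consider the finitely many lines that occur as ranges of the $Y_i(\phi)$ for the forms (3.1). Colour them red or blue at random, and colour all other lines blue. For each $i$, take the forms for which $Y_i$ is invertible or has a red range, and the functions for which $U_i$ is invertible or has a blue kernel. These $R$ rectangles are positive, and each critical pair is covered with probability at least $1/4$. Thus (3.3) holds with $4R$ in place of $R$.

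**4. Applications.** Consider a discrete variational problem

$$\min\Bigl\{\sum_{x\in I_N^d}f_x\bigl(u(x),p(x)\bigr):\ (u,p)\in\mathcal J_N\Bigr\}, \tag{4.1}$$

where each $f_x$ is a convex quadratic or linear function, restricted to a polyhedron with a bounded number of facets. Least squares convex regression with data on the grid has this form. So does the problem of a monopolist selling $d$ goods to a buyer whose valuations lie on the grid; there (1.2) expresses incentive compatibility. By Theorem 2.1, problem (4.1) is exactly equivalent to a quadratic or linear program of size $n^{\theta_d+o(1)}$. For two covariates or two goods the size is almost linear.

Two further sets inherit both bounds. Let $f^{**}$ denote the double transform of a grid function $f$, the dual variable ranging over all of $\mathbb R^d$. Define

$$\mathcal E_N:=\{(f,v):\ v\le f^{**}\text{ on }I_N^d\},\qquad\mathcal C_N^*:=\Bigl\{\rho:\ \sum_x\rho(x)u(x)\ge0\ \ \forall\,u\in\mathcal C_N\Bigr\}.$$

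COROLLARY 4.1. *The upper bound of Theorem 2.1 and, for $d\ge3$, the lower bounds of Theorem 3.1 hold for $\mathcal E_N$ and for $\mathcal C_N^*$.*

*Proof.* We have $v\le f^{**}$ on the grid if and only if $v\le u\le f$ for some $u\in\mathcal C_N$. Conversely, adding the equations $v=f$ to a description of $\mathcal E_N$ gives one of $\mathcal C_N$.

Write the homogeneous description of $\mathcal C_N$ from §2 as $A_1u+A_2\xi\ge0$. Farkas' lemma gives

$$\mathcal C_N^*=\{A_1^Ty:\ y\ge0,\ A_2^Ty=0\},$$

a description of comparable size. For the lower bounds, apply Lemma 3.2 to $\mathcal C_N^*$ and exchange the two factors of each rectangle. □

By Strassen's theorem [St], two probability measures $\rho_0,\rho_1$ on the grid are the marginals of a one-step martingale if and only if $\rho_1-\rho_0\in\mathcal C_N^*$. In the plane this relation is therefore expressed by a linear system of size $n^{1+o(1)}$, in place of the $n^2$ unknowns of a coupling.

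*Remark* 4.2. The best exponent for $d\ge3$ is not determined here. For $d=3$ it lies between $7/6$ and $3/2$. Also, sharing registers relies on Lemma 2.4, and hence on the lattice. Theorem 2.1 extends by projection to subsets of a grid, with $n$ the size of the whole grid, but gives no comparable bound for arbitrary scattered points.
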